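\documentclass{article}

\usepackage[margin=1.4in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Regret Bound for\\ Adaptive Combinatorial Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A decision-maker selects $M$ out of $J$ options in each of $T$ periods, subject to arbitrary constraints, and observes the outcomes of the selected options.
Kasy and Teytelboym (2020) showed that Thompson sampling then has expected regret at most $\sqrt{\frac12 JTM[\log(J/M)+1]}$, for every prior.
We give a short proof that uses no information theory.
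It consists of an identity for inverse probability weights, Hoeffding's lemma, and one application of Jensen's inequality.
It needs no additional assumptions, and it removes the term $+1$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An agency that places refugees in communities, or children in foster families, can learn from each round of placements how to improve the next.
Because capacities are limited, it has to choose a whole allocation in each round, and there are typically far too many allocations to try them all.
It does, however, observe the outcome of every individual match that it makes.
Problems of this kind are known as combinatorial semi-bandits.

\citet{kasy2020} propose to use Thompson sampling \citep{thompson1933} for such problems.
Their main theorem bounds its expected regret in finite samples.
The bound depends on the number of possible matches rather than on the number of allocations, and it holds however strongly the prior correlates the returns of different matches.
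Their proof tracks how much information each period reveals about each component of the optimal allocation.

This paper proves their theorem without measuring information.
We weight the decision-maker's forecast errors by inverse assignment probabilities, and add them up over time to get one score for each match.
Large regret would force the scores of the optimal matches to be large.
But forecast errors are unpredictable, so that even the largest scores are moderate on average.
Comparing these two statements gives the theorem in three lines.

Earlier proofs of bounds of this form build on the information-theoretic method of \citet{russo2016}, as developed by \citet{bubeck2020}, \citet{lattimore2019}, and \citet{zimmert2019}.
Ours is closer to the textbook bound on the expected maximum of sub-Gaussian random variables.

Section~\ref{sec:setup} recalls the model.
Section~\ref{sec:guarantee} states the bound, explains the argument, and compares it with earlier ones.
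Section~\ref{sec:extension} gives an extension without the logarithmic factor.
Appendix~\ref{sec:hoeffding} recalls Hoeffding's lemma with its proof, and Appendix~\ref{sec:proofs} contains the complete proof of the main theorem.
The extension is proved separately in Appendix~\ref{sec:proof_extension}.

\section{Setup}
\label{sec:setup}

The model and notation are those of \citet{kasy2020}.

\paragraph{Options and actions}
There are $J$ \emph{options}, such as matches between a family and a community.
An \emph{action} selects $M$ of them, where $1\le M\le J$.
The feasible actions form an arbitrary nonempty set $\mathcal{A}\subseteq\{a\in\{0,1\}^J:\|a\|_1=M\}$.

\paragraph{Timing, outcomes, and information}
A parameter $\Theta\in[0,1]^J$ is drawn from the decision-maker's prior, which is unrestricted.
Given $\Theta$, the potential outcome vectors $Y_1,\ldots,Y_T\in[0,1]^J$ are i.i.d.\ with mean $\Theta$.
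Their components may be dependent.
In period $t$ the decision-maker chooses $A_t\in\mathcal{A}$, and then sees $Y_{jt}$ for those $j$ with $A_{jt}=1$.
Let $\F_t$ be the history of actions and observations before period $t$, and write $\E_t=\E[\,\cdot\mid\F_t]$.
Thus $\E_1$ is the unconditional expectation, and\footnote{The sampling model enters the proofs only through \eqref{eq:mean}. The outcome distribution may therefore also depend on further unknown parameters.}
\begin{equation}
  \E_t[Y_t\mid\Theta]=\Theta. \label{eq:mean}
\end{equation}
The action $A_t$ is a function of $\F_t$ and of fresh, independent randomization. Hence
\begin{equation}
  A_t \text{ is independent of } (\Theta,Y_t), \text{ given } \F_t. \label{eq:indep}
\end{equation}

\paragraph{Regret and policy}
Action $a$ has expected reward $R(a)=\langle a,\Theta\rangle$.
Let $A^*\in\argmax_{a\in\mathcal{A}}R(a)$, with ties broken by a fixed rule, so that $A^*$ is a function of $\Theta$.
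Expected regret is
\[
  \Reg=\E_1\left[\sum_{t=1}^T\big(R(A^*)-R(A_t)\big)\right].
\]
Thompson sampling draws $A_t$ from the posterior distribution of $A^*$.
The probability $p_{jt}$ that option $j$ is selected therefore equals the probability that it belongs to the optimal action:
\begin{equation}
  p_{jt}=\E_t[A_{jt}]=\E_t[A^*_j]. \label{eq:thompson}
\end{equation}

\section{Performance guarantee}
\label{sec:guarantee}

Theorem 1 of \citet{kasy2020} is the following statement with $\log(J/M)+1$ in place of $\log(J/M)$, and so it is an immediate consequence.

\begin{theo}
\label{theo:main}
In the model of Section~\ref{sec:setup}, for every prior, Thompson sampling satisfies
\[
  \Reg\le\sqrt{\tfrac12\,JTM\log\left(\tfrac JM\right)}.
\]
\end{theo}

\paragraph{Discussion of Theorem~\ref{theo:main}}
The theorem covers every horizon, every feasible set, and every pattern of dependence across options, and it keeps the leading constant of the original result.
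For $M=1$ it gives the bound $\sqrt{JT\log(J)/2}$ of \citet{russo2016}.
For $M=J$, when there is nothing to choose, it gives zero.
The removal of the term $+1$ is a by-product; the contribution is the proof.

\paragraph{Intuition for the proof of Theorem~\ref{theo:main}}
Let $\eps_{jt}=Y_{jt}-\E_t[Y_{jt}]$ be the forecast error for option $j$.
Regret is the expected sum of the forecast errors of the optimal options.
A forecast error is observed only when its option is selected, so we weight it by $W_{jt}=A_{jt}/p_{jt}$.
This leaves the formula for regret unchanged, and it makes the weighted errors of each option a martingale difference sequence.

The usual difficulty with such weights is that their second moment, $1/p_{jt}$, is unbounded.
Here that cost matters only when $j$ is optimal, and under Thompson sampling this has probability exactly $p_{jt}$.
The two factors cancel, leaving a cost of at most one per option and period (Lemma~\ref{lem:weights}).

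Now give option $j$ the score $\sum_t(\lambda W_{jt}\eps_{jt}-\lambda^2W_{jt}^2/8)$, where $\lambda>0$.
By the above, the optimal options have an expected total score of at least $\lambda\,\Reg-\lambda^2JT/8$.
By Hoeffding's lemma, the exponential of each score has mean at most one (Lemma~\ref{lem:score}).
Any $M$ out of $J$ such scores, even when picked with hindsight, have an expected total of at most $M\log(J/M)$.
It only remains to choose $\lambda$.

\paragraph{Relationship to the literature}
The proof of \citet{kasy2020} combines the method of \citet{russo2016} with the coordinate entropy of \citet{bubeck2020}.
It passes from regret to KL divergences by the Cauchy--Schwarz and Pinsker inequalities.
It passes from these to mutual information by way of auxiliary Bernoulli variables and two uses of the data processing inequality.
It concludes with the chain rule, an entropy bound, and a second use of Cauchy--Schwarz.
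From this line of work we keep the option-by-option decomposition of regret.
Hoeffding's lemma is a dual form of Pinsker's inequality, which explains why the constants agree.
The saving comes from applying it directly to the weighted observations.
We never need the distribution of outcomes conditional on $A^*_j$, any comparison of successive posteriors, or any inequality for the regret of a single period.

\citet{lattimore2019} replace mutual information by a Bregman divergence between successive posteriors.
Building on this, \citet{zimmert2019} bring importance-weighted estimates and a free learning rate into the analysis of Thompson sampling, and they show that centering the estimates improves constants.
Theirs is the closest precedent for our use of weights.
Their argument requires a convex potential, a telescoping bound for its Bregman divergences, and a stability estimate for the associated mirror descent step.
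Their example with the entropy potential gives $\sqrt{2JT\log J}$ for $M=1$, which is twice the bound above.
Our proof needs none of these three ingredients.

The tools we use instead are standard.
Exponential supermartingales built from importance-weighted outcomes underlie the high-probability bounds for adversarial bandits in \citet{auer2002} and \citet{neu2015}.
Our last step is the usual proof of the sub-Gaussian maximal inequality \citep[Section~2.5]{boucheron2013}.
Related inequalities are used by \citet{russozou2016} to bound selection bias, and by \citet{odonoghue2021} to analyze Thompson sampling period by period.
What is new, to our knowledge, is that the cancellation in Lemma~\ref{lem:weights} reduces the whole regret bound to a single maximal inequality at the final date.

\section{Extension}
\label{sec:extension}

Lemma~\ref{lem:weights} also yields a bound with no logarithm, if the exponential function is replaced by a rational one.
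This extension plays no role in the proof of Theorem~\ref{theo:main}.

\begin{theo}
\label{theo:logfree}
In the model of Section~\ref{sec:setup}, for every prior, Thompson sampling satisfies
\[
  \Reg\le\sqrt{TM(J-M)}.
\]
\end{theo}

This improves on Theorem~\ref{theo:main} when $J\ge5M$.
The idea of removing the logarithm by replacing exponentials with powers is due to \citet{audibert2009}, and \citet{audibert2014} attain the rate $\sqrt{JTM}$ in semi-bandits by mirror descent.
For Thompson sampling with $M=1$, \citet{bubeck2013} prove the bound $14\sqrt{JT}$ and \citet{lattimore2019} prove $\sqrt{2JT}$.
In that case Theorem~\ref{theo:logfree} gives $\sqrt{(J-1)T}$.

\clearpage
\appendix
\renewcommand{\theequation}{\thesection\arabic{equation}}

\setcounter{equation}{0}
\section{A brief review of Hoeffding's lemma}
\label{sec:hoeffding}

For a random variable $Y\in[0,1]$ with mean $\mu$, and any real $s$, Hoeffding's lemma \citep{hoeffding1963} states that
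\begin{equation}
  \E\left[\exp\left(s(Y-\mu)-s^2/8\right)\right]\le1. \label{eq:hoeffding}
\end{equation}
To see this, let $\psi(s)=\log\E[e^{s(Y-\mu)}]$, so that $\psi(0)=\psi'(0)=0$.
The second derivative $\psi''(s)$ is the variance of $Y$ after reweighting its distribution in proportion to $e^{sY}$.
A distribution on $[0,1]$ has variance at most $1/4$, and therefore $\psi(s)\le s^2/8$.

\setcounter{equation}{0}
\section{Proof of the main theorem}
\label{sec:proofs}

Fix $\lambda>0$, and define
\begin{align*}
  \eps_{jt}&=Y_{jt}-\E_t[Y_{jt}] &&\text{Forecast error}\\
  W_{jt}&=A_{jt}/p_{jt} &&\text{Weight (zero if $p_{jt}=0$)}\\
  S_{jt}&=\textstyle\sum_{t'=1}^t\left(\lambda W_{jt'}\eps_{jt'}-\lambda^2W_{jt'}^2/8\right) &&\text{Score (with $S_{j0}=0$).}
\end{align*}
The product $W_{jt}\eps_{jt}$ is integrable, since $|\eps_{jt}|\le1$ and $\E_t[W_{jt}]\le1$.

\begin{lem}[Weights on the optimal options]
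\label{lem:weights}
For all $j$ and $t$,
\[
  \E_t[A^*_jW_{jt}\eps_{jt}]=\E_t[(A^*_j-A_{jt})\Theta_j]
  \qquad\text{and}\qquad
  \E_t[A^*_jW_{jt}^2]\le1.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Where $p_{jt}=0$, we have $A^*_j=A_{jt}=0$ almost surely, and all three expectations vanish.
Where $p_{jt}>0$,
\begin{align}
  \E_t[A^*_jW_{jt}\eps_{jt}]&=\E_t[A^*_j\eps_{jt}] \label{eq:w1}\\
  &=\E_t[A^*_j\Theta_j]-p_{jt}\,\E_t[\Theta_j] \label{eq:w2}\\
  &=\E_t[(A^*_j-A_{jt})\Theta_j], \label{eq:w3}\\
  \E_t[A^*_jW_{jt}^2]&=\E_t[A^*_j]\,\E_t[A_{jt}]/p_{jt}^2=1. \label{eq:w4}
\end{align}
The justifications are, in order:
\begin{itemize}
  \item[\eqref{eq:w1}] Independence \eqref{eq:indep}, and $\E_t[W_{jt}]=1$.
  \item[\eqref{eq:w2}] Equations \eqref{eq:mean} and \eqref{eq:thompson}, as $A^*$ is a function of $\Theta$.
  \item[\eqref{eq:w3}] Independence \eqref{eq:indep}, and $\E_t[A_{jt}]=p_{jt}$.
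  \item[\eqref{eq:w4}] Independence \eqref{eq:indep}, $A_{jt}^2=A_{jt}$, and \eqref{eq:thompson}. \qedhere
\end{itemize}
\end{proof}

\begin{lem}[Exponential moment of the score]
\label{lem:score}
For all $j$, $\E_1[e^{S_{jT}}]\le1$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Condition on $\F_t$ and $A_t$.
This fixes $W_{jt}$.
It also fixes $S_{j,t-1}$, because unobserved outcomes have weight zero.
By \eqref{eq:indep}, the conditional mean of $Y_{jt}$ is still $\E_t[Y_{jt}]$.
So \eqref{eq:hoeffding} with $s=\lambda W_{jt}$ gives $\E_t[e^{S_{jt}}\mid A_t]\le e^{S_{j,t-1}}$.
Take expectations and iterate down to $S_{j0}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We have
\begin{align}
  \lambda\,\Reg-\lambda^2JT/8
  &\le\E_1\Big[\textstyle\sum_{j}A^*_jS_{jT}\Big] \label{eq:t1}\\
  &\le M\log\E_1\Big[\tfrac1M\textstyle\sum_{j}A^*_je^{S_{jT}}\Big] \label{eq:t2}\\
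  &\le M\log(J/M). \label{eq:t3}
\end{align}
The justifications are, in order:
\begin{itemize}
  \item[\eqref{eq:t1}] Lemma~\ref{lem:weights}, after taking expectations and summing over $j$ and $t$.
  \item[\eqref{eq:t2}] Jensen's inequality, as the weights $A^*_j/M$ are non-negative and sum to one.
  \item[\eqref{eq:t3}] Lemma~\ref{lem:score}, and $A^*_j\le1$.
\end{itemize}
Since $\lambda>0$ was arbitrary,
\[
  \Reg\le\inf_{\lambda>0}\left[\frac{\lambda JT}{8}+\frac{M\log(J/M)}{\lambda}\right]
  =\sqrt{\tfrac12\,JTM\log\left(\tfrac JM\right)}. \qedhere
\]
\end{proof}

\setcounter{equation}{0}
\section{Proof of the extension}
\label{sec:proof_extension}

The following inequality takes the place of Hoeffding's lemma.

\begin{lem}[A reciprocal moment bound]
\label{lem:rational}
Let $Y\in[0,1]$ have mean $\mu$, let $s\ge0$, and put $D=1-2s(Y-\mu)+s^2$.
Then $D>0$ almost surely, and $\E[1/D]\le1$.
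\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
If $s\mu=0$, then $D=1+s^2$ almost surely.
Otherwise $D$ lies between $l=(1-s)^2+2s\mu>0$ and $u=1+s^2+2s\mu$.
From $(D-l)(u-D)\ge0$ we get $lu/D\le l+u-D$, and hence
\[
  lu\,\E[1/D]\le l+u-1-s^2=lu-s^2(s+2\mu-1)^2\le lu. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:logfree}]
Fix $\lambda>0$. Set $V_{j1}=1$ and
\[
  V_{j,t+1}=V_{jt}-2\lambda W_{jt}\eps_{jt}+\lambda^2W_{jt}^2/V_{jt}.
\]
Conditional on $\F_t$ and $A_t$, the ratio $V_{j,t+1}/V_{jt}$ is the variable $D$ of Lemma~\ref{lem:rational}, with $Y=Y_{jt}$ and $s=\lambda W_{jt}/V_{jt}$.
By induction, $V_{jt}$ is $\F_t$-measurable and almost surely positive, and $\E_1[1/V_{jt}]\le1$.
Consequently
\begin{align}
  M^2&\le\E_1\Big[\textstyle\sum_j1/V_{j,T+1}\Big]\cdot\E_1\Big[\textstyle\sum_jA^*_jV_{j,T+1}\Big] \label{eq:e1}\\
  &\le J\cdot\left(M-2\lambda\,\Reg+\lambda^2JT\right). \label{eq:e2}
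\end{align}
The justifications are, in order:
\begin{itemize}
  \item[\eqref{eq:e1}] The Cauchy--Schwarz inequality, as $A^*_j\in\{0,1\}$ and $\sum_jA^*_j=M$.
  \item[\eqref{eq:e2}] The first factor is at most $J$. For the second, sum the recursion over $t$ and use Lemma~\ref{lem:weights}, which gives in particular $\E_1[A^*_jW_{jt}^2/V_{jt}]\le\E_1[1/V_{jt}]\le1$.
\end{itemize}
Rearranging,
\[
  \Reg\le\inf_{\lambda>0}\left[\frac{\lambda JT}{2}+\frac{M(J-M)}{2\lambda J}\right]=\sqrt{TM(J-M)}. \qedhere
\]
\end{proof}

\end{document}
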